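# AN ENTROPY BOUND FOR THE RATE OF CONVERGENCE IN STRONGLY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A method using one gradient per iteration and no function values is constructed for strongly convex functions with a locally Lipschitz gradient. Its R-factor of convergence is at most $2^{-1/h}$, where $h$ is the entropy of the successive magnifications of the gradient at the minimizer. Thus convergence is R-superlinear when $h=0$. It is Q-superlinear when the gradient has directional derivatives at the minimizer. For $0<h<1$, no method using only gradients, even a randomized one, guarantees a smaller factor on all such functions of entropy at most $h$. Only evaluations are counted; the auxiliary computations are not efficient.*

*Mathematics Subject Classification*: 90C30, 90C25, 90C60

## 1. Introduction

We study the problem

$$(1)\qquad \min\{\varphi(x)\mid x\in R^n\}$$

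on the class $\mathcal F$ of differentiable functions whose gradient is Lipschitz on bounded sets and satisfies, for some $m>0$,

$$(2)\qquad \langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge m\|x-y\|^2,\qquad x,y\in R^n.$$

The unique solution is denoted by $x^*$. The *R-factor* of a sequence $\{x_k\}$ is $\limsup\|x_k-x^*\|^{1/k}$. Convergence is *R-superlinear* if this factor is zero, and *Q-superlinear* if $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

Đuranović-Miličić [4] proved global Q-superlinear convergence of a variant of the Danilin–Pshenichnyi method [10] for twice continuously differentiable $\varphi\in\mathcal F$, assuming that every direction generated is a descent direction. Explicit superlinear rates for quasi-Newton methods are now available under Lipschitz-type conditions on the Hessian (see [6] and [12]). We do not sharpen those rates. Our question is how much regularity superlinear convergence requires.

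Without a continuous Hessian, the closest results known to us assume semismoothness. The Newton method of Qi and Sun [11], and the method of Charisopoulos and Davis [2] applied to $\|\nabla\varphi\|$, use generalized second derivatives. The secant methods of Potra, Qi and Sun [9] treat $n=1$ and two classes of composite equations. Earlier, Jacobson and Oksman [5] fitted a homogeneous model to values and gradients. All these approaches rely on the gradient having nearly the same shape at successive small scales around $x^*$.

We show that the shape may keep changing, provided that the sequence of shapes has zero entropy. We define an entropy $h(\varphi)$ for every $\varphi\in\mathcal F$ and construct one method with R-factor at most $2^{-1/h(\varphi)}$, whatever the dimension and the condition number. For entropy below one, this is the best guarantee obtainable from gradients. The same method gives the Q-superlinear conclusion of [4] when $\nabla\varphi$ merely has directional derivatives at $x^*$. It needs no descent assumption, line search or constants of the problem.

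Several tools come from other subjects. Multiplicative weighting of predictors is used as in [7]. Choosing a point by a fixed point theorem, so that the total weight cannot grow, is the idea of defensive forecasting (see [13]). Block entropy of an individual sequence comes from [14], and we code sequences by the method of types (see [3]). Successive magnifications are studied in fractal geometry as the scenery process (see [1]). The nested constructions in Section 4 follow the approach of Nemirovsky and Yudin [8].

## 2. Preliminaries

The method of [4] takes steps $x_{k+1}=x_k-\alpha_kp_k$, where $A_kp_k=\nabla\varphi(x_k)$ and the matrix $A_k$ interpolates $n$ gradient differences. An iteration uses two gradients and at least one function value. The matrix serves as a linear model of

$$G(u)=\nabla\varphi(x^*+u).$$

We shall replace it by a weighted family of nonlinear models.

Let $B$ be the closed unit ball, and let $\mathcal C$ be the space of continuous maps $B\to R^n$ with the supremum norm. The *magnifications* of the gradient are

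$$G_j(u)=2^jG(2^{-j}u),\qquad u\in B,\quad j=0,1,\dots$$

They vanish at zero and have a common Lipschitz constant, so they form a totally bounded subset of $\mathcal C$.

Let $a=(a_0,a_1,\dots)$ be a sequence with finitely many distinct terms. Denote by $S_{L,K}(a)$ the Shannon entropy, in bits, of the empirical distribution of the $K$ blocks $(a_{iL},\dots,a_{iL+L-1})$, $0\le i<K$. Put

$$h(a)=\inf_{L\ge1}\frac1L\limsup_{K\to\infty}S_{L,K}(a).$$

Such a sequence in $\mathcal C$ is an *$\eta$-description* of $\varphi$ if $\|a_j-G_j\|\le\eta$ for all $j$. Descriptions exist for every $\eta>0$ by total boundedness. The *entropy* of $\varphi$ is

$$(3)\qquad h(\varphi)=\sup_{\eta>0}\ \inf\{h(a)\mid a\text{ is an }\eta\text{-description of }\varphi\}\in[0,\infty].$$

**Lemma 1.** *Fix $\eta>0$ and $L\ge1$. Suppose there are $Q$ words in $\mathcal C^L$ such that, for all $j$ outside a set of density zero, $(G_j,\dots,G_{j+L-1})$ is termwise within $\eta$ of one of them. Then $\varphi$ has an $\eta$-description $a$ with $h(a)\le L^{-1}\log_2Q$.*

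PROOF. Describe each block starting at a multiple of $L$ by one of the given words when possible. Describe the remaining blocks by elements of a fixed finite $\eta$-net of $\{G_j\}$. The empirical distributions are supported on one finite set, and their mass outside the $Q$ words tends to zero. Continuity of entropy gives $\limsup_K S_{L,K}(a)\le\log_2Q$. ∎

**Proposition 1.** *A function $\varphi\in\mathcal F$ has zero entropy under either of the following conditions:*

1. *$J^{-1}\sum_{j<J}\|G_{j+1}-G_j\|\to0$ as $J\to\infty$.*
2. *$\|G_j-\Gamma_j\|\to0$, where $\{\Gamma_j\}\subset\mathcal C$ is almost periodic, in the sense that its shifts form a totally bounded set in the uniform metric.*

PROOF. Fix $\eta$ and $L$. In the first case, $\sum_{l<L}\|G_{j+l+1}-G_{j+l}\|\le\eta/2$ outside a set of indices $j$ of density zero. Lemma 1 applies with the constant words formed from a finite $\eta/2$-net of $\{G_j\}$. In the second case, use the first $L$ terms of the members of a finite $\eta/2$-net of the shifts. In both cases $Q$ is independent of $L$, and we let $L\to\infty$. ∎

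Here are four situations covered by this proposition.

* *The gradient has one-sided directional derivatives at $x^*$.* Then $G_j$ converges pointwise, hence uniformly. This includes all functions considered in [4].
* *The semismoothness estimate $G(u)-Au=o(\|u\|)$ holds for $A$ in the Clarke Jacobian of $G$ at $u$.* Then the derivative of $t\mapsto G(tu)/t$, where it exists, is $o(1/t)$ uniformly for $u\in B$. Integration gives $G_{j+1}-G_j\to0$.
* *The mean oscillation of the almost everywhere defined Hessian on $x^*+rB$ tends to zero with $r$.* The differences between its means on successive dyadic balls then tend to zero, so $D(G_{j+1}-G_j)\to0$ in $L^1(B)$. Every uniform limit point of $G_{j+1}-G_j$ is therefore zero.
* *$G(\lambda u)=\lambda G(u)$ for some $\lambda\in(0,1)$.* Then $t\mapsto2^tG(2^{-t}\,\cdot)$ is continuous and periodic, and condition 2 holds. An example is $\partial\varphi/\partial x_i=x_i(1+\frac12\sin\ln|x_i|)$, extended by zero at $x_i=0$. This gradient has no directional derivative at $x^*=0$ in any nonzero direction.

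A *model* is a pair $(\Psi,\ell)$, where $\Psi:R^n\to R^n$ is continuous and $\ell$ is a positive integer. It *fits $\varphi$ down to $\delta\ge0$* if

$$(4)\qquad \|\Psi(u)-G(u)\|\le\ell^{-3}(\|u\|+\delta)\qquad\text{for }\|u\|\le\ell.$$

A model does not specify the position of $x^*$.

**Lemma 2.** *There are countably many models $(\Psi_i,\ell_i)$ and weights $\pi_i>0$ with $\sum\pi_i\le1$, depending only on $n$, such that the following holds for every $\varphi\in\mathcal F$ and every positive integer $\ell$.*

1. *There is a finite number $h_\ell\le h(\varphi)+1/\ell$ and, for each $\delta>0$, a model $i(\delta)$ with $\ell_{i(\delta)}=\ell$ which fits $\varphi$ down to $\delta$, such that*
$$(5)\qquad \log_2(1/\pi_{i(\delta)})\le(h_\ell+o(1))\log_2(1/\delta),\qquad\delta\to0.$$
2. *If $\{G_{\tau j}\}_j$ converges for some integer $\tau\ge1$, then some model with $\ell_i=\ell$ fits $\varphi$ down to $0$.*

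PROOF. Let $\mathcal P$ be the set of polynomial maps $R^n\to R^n$ with rational coefficients. Let $\mathcal B$ be the countable set of eventually periodic sequences in $\mathcal P$. We first put weights on $\mathcal B$.

Number the pairs $(\mathcal A,L)$, with $\mathcal A\subset\mathcal P$ finite and $L\ge1$, by $\nu=1,2,\dots$ For each pair, each $K\ge1$ and each word in $\mathcal A^{KL}$, give the periodic continuation $b$ of the word the mass

$$(6)\qquad \frac{2^{-\nu-1}}{K(K+1)}\,(K+1)^{-|\mathcal A|^L}\,2^{-KS_{L,K}(b)}.$$

A word whose blocks have empirical distribution $P$ has probability $2^{-KS_{L,K}(b)}$ under the product law $P^K$. There are at most $(K+1)^{|\mathcal A|^L}$ such distributions. Hence the masses (6) sum to at most $1/2$. Distribute a further mass $1/2$ so that every element of $\mathcal B$ receives a positive share. Let $\pi(b)$ be the total mass of $b$.

For $j\ge0$, let $\chi_j$ be the piecewise linear hat function with support $[2^{-j-2},2^{-j}]$ and value one at $2^{-j-1}$. The function $\chi_*=1-\sum_j\chi_j$ is nonnegative and vanishes on $(0,1/2]$. For $b_*\in\mathcal P$ and $b\in\mathcal B$, put $\Psi(0)=0$ and

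$$\Psi(u)=\chi_*(\|u\|)\,b_*(u)+\sum_{j\ge0}\chi_j(\|u\|)\,2^{-j}b_j(2^ju),\qquad u\ne0.$$

Whenever $\chi_j(\|u\|)\ne0$, we have $\|u\|<2^{-j}<4\|u\|$. Thus $\|\Psi(u)\|\le4\|u\|\max_j\|b_j\|$ for $\|u\|\le1/2$, and $\Psi$ is continuous. Our models are indexed by the triples $(\ell,b_*,b)$. The weight of a triple is $2^{-\ell-\mu}\pi(b)$, where $\mu\ge1$ is the position of $b_*$ in an enumeration of $\mathcal P$.

Now fix $\varphi$ and $\ell$, and put $\eta=\ell^{-3}/4$. By the Weierstrass theorem, choose $b_*$ within $\eta$ of $G$ on $\ell B$. Replacing each distinct term of an $\eta/2$-description by a nearby element of $\mathcal P$ does not increase its block entropies. Hence (3) gives an $\eta$-description $a$ with terms in $\mathcal P$ and a length $L$ such that

$$h_\ell:=L^{-1}\limsup_KS_{L,K}(a)\le h(\varphi)+1/\ell.$$

This number is finite because $a$ has finitely many distinct terms.

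Given $J\ge1$, let $K=\lceil J/L\rceil$, and let $b$ repeat the first $KL$ terms of $a$ periodically. By (6),

$$\log_2(1/\pi(b))\le KS_{L,K}(a)+O(\log(K+1))\le(h_\ell+o(1))J.$$

For $2^{-J}\le\|u\|\le\ell$, the vector $\Psi(u)$ is a convex combination of vectors within $4\eta\|u\|=\ell^{-3}\|u\|$ of $G(u)$. For $\|u\|<2^{-J}$, we have $\|\Psi(u)-G(u)\|\le C2^{-J}$, with $C$ independent of $J$. Taking the least $J$ with $C2^{-J}\le\ell^{-3}\delta$ proves assertion 1.

Finally, $G_{\tau j+s}(u)=2^sG_{\tau j}(2^{-s}u)$. Under the assumption of assertion 2, these maps converge for each $s=0,\dots,\tau-1$. There is then an $\eta$-description belonging to $\mathcal B$. Using it as $b$ gives (4) with $\delta=0$. ∎

## 3. The method and its rate of convergence

Each model will predict the direction of the gradient at a trial point, abstaining when its predicted gradient is small. The trial point is chosen where the weighted predictions balance. Define the continuous map $\beta:R^n\to B$ by

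$$\beta(v)=0\quad\text{if }\|v\|\le1,\qquad \beta(v)=\min\{1,\|v\|-1\}\frac{v}{\|v\|}\quad\text{if }\|v\|>1.$$

Take the models of Lemma 2. Start from any $x_0$, with $R_0=1$ and $w_{0,i}=\pi_i$. Write $g_k=\nabla\varphi(x_k)$. The algorithm stops if it finds a zero gradient. Otherwise, iteration $k$ is as follows.

*Step 1.* For each $i$, let $p_{k,i}$ minimize $\|\Psi_i(p)-g_k\|$ over $\|p\|\le\ell_i$. Put

$$v_{k,i}(z)=\beta\left(\frac{\ell_i\,\Psi_i(z-x_k+p_{k,i})}{\|g_k\|}\right),\qquad V_k(z)=\sum_iw_{k,i}v_{k,i}(z).$$

*Step 2.* Find $z_k\in x_0+R_kB$ and $s_k\ge0$, with $s_k=0$ unless $\|z_k-x_0\|=R_k$, such that

$$(7)\qquad \|V_k(z_k)+s_k(z_k-x_0)\|\le2^{-k}.$$

*Step 3.* Evaluate $f_k=\nabla\varphi(z_k)$ and put

$$(8)\qquad w_{k+1,i}=w_{k,i}\left(1+\frac{\langle v_{k,i}(z_k),f_k\rangle}{\|f_k\|}\right).$$

*Step 4.* Put $x_{k+1}=z_k$ if $\|f_k\|<\|g_k\|$, and $x_{k+1}=x_k$ otherwise. Put $R_{k+1}=2R_k$ if $\|z_k-x_0\|=R_k$ and $\langle f_k,z_k-x_0\rangle<0$, and $R_{k+1}=R_k$ otherwise.

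Only Step 3 requires a new gradient. The point $x_k-p_{k,i}$ is the estimate of $x^*$ made by model $i$. It corresponds to the Danilin–Pshenichnyi point $x_k-A_k^{-1}g_k$.

**Theorem 1.** *Let $\varphi\in\mathcal F$ and $x_0\in R^n$. The algorithm is well defined. Unless it stops at $x^*$, its iterates have the following properties:*

1. *$\|g_{k+1}\|\le\|g_k\|$, and $x_k\to x^*$ with R-factor less than one.*
2. *With the right-hand side read as $0$ for $h(\varphi)=0$ and as $1$ for $h(\varphi)=\infty$,*
$$(9)\qquad \limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le2^{-1/h(\varphi)}.$$
3. *If $\nabla\varphi$ has directional derivatives at $x^*$, or more generally if $\{G_{\tau j}\}_j$ converges for some integer $\tau\ge1$, then $x_{k+1}=z_k$ for all large $k$, and convergence is Q-superlinear.*

PROOF. We begin with the existence of $z_k$. By (8), $0\le w_{k,i}\le2^k\pi_i$, so the series defining $V_k$ converges uniformly and $V_k$ is continuous. Let $\Pi$ be the projection onto $x_0+R_kB$. By Brouwer's theorem, $z\mapsto\Pi(z-V_k(z))$ has a fixed point in this ball. At that point $-V_k(z)$ belongs to the normal cone of the ball, so (7) can be satisfied with left-hand side zero.

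Next we bound the total weight $W_k=\sum_iw_{k,i}$. If the radius is doubled at iteration $k$, then (2) gives

$$0>\langle f_k,z_k-x_0\rangle\ge mR_k^2-\|g_0\|R_k.$$

Thus $R_k<\|g_0\|/m$, and the number $d$ of doublings is finite. At these iterations $W_{k+1}\le2W_k$. At every other iteration $s_k\langle f_k,z_k-x_0\rangle\ge0$, so (7) and (8) yield

$$W_{k+1}-W_k=\langle V_k(z_k),f_k\rangle/\|f_k\|\le2^{-k}.$$

Consequently,

$$(10)\qquad W_k\le W:=3\cdot2^d\qquad\text{for all }k.$$

Moreover, all points $x_k$ and $z_k$ lie in some ball $x^*+DB$. Let $M\ge m$ be a Lipschitz constant of $G$ on $2DB$, and fix an integer

$$(11)\qquad \ell\ge\max\{5,\ 2D,\ (2+8M/m)/m\}.$$

Call iteration $k$ *slow* if $\|f_k\|\ge4\|g_k\|/\ell$, and *fast* otherwise.

Suppose that model $i$ has $\ell_i=\ell$ and fits $\varphi$ down to $\delta$, and that $\|x_k-x^*\|\ge\delta$. We shall prove

$$(12)\qquad w_{k+1,i}\ge w_{k,i},\qquad\text{and}\qquad w_{k+1,i}\ge(2-1/\ell)\,w_{k,i}\ \text{ if iteration }k\text{ is slow}.$$

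Write $u=x_k-x^*$, $r=\|u\|$, $p=p_{k,i}$ and $\eta=\ell^{-3}$. By (11), $\eta\le m/8$ and $r\le\ell$. The choice of $p$ and (4) give

$$\|\Psi_i(p)-g_k\|\le\|\Psi_i(u)-G(u)\|\le2\eta r.$$

Using (2), and then (4) at $p$, we obtain

$$m\|p-u\|\le\|G(p)-g_k\|\le\eta(\|p\|+r)+2\eta r\le\eta\|p-u\|+4\eta r.$$

Hence $\|p-u\|\le8\eta r/m\le r$.

Put $y=z_k-x^*$. The gradient predicted at $z_k$ is $P=\Psi_i(y+p-u)$, and $\|y+p-u\|\le\|y\|+r\le2D\le\ell$. Since $\|y\|\le\|f_k\|/m$ and $r\le\|g_k\|/m$, the error $E=\|P-f_k\|$ satisfies

$$(13)\qquad E\le\eta(\|y\|+2r)+\frac{8\eta M}{m}\,r\le\ell^{-2}(\|f_k\|+\|g_k\|).$$

If $v_{k,i}(z_k)=0$, the weight is unchanged. Otherwise $\|g_k\|<\ell\|P\|$, and (13) gives

$$\ell^2E\le\|P\|+E+\ell\|P\|,\qquad\text{that is,}\qquad E\le\frac{\|P\|}{\ell-1}.$$

The angle between $P$ and $f_k$ is therefore acute, with sine at most $1/(\ell-1)$. Its cosine is at least $1-(\ell-1)^{-2}\ge1-1/\ell$. As $v_{k,i}(z_k)$ is a positive multiple of $P$, the weight does not decrease.

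At a slow iteration, (13) also gives

$$\|P\|\ge(1-\ell^{-2})\|f_k\|-\ell^{-2}\|g_k\|\ge2\|g_k\|/\ell.$$

Then $v_{k,i}(z_k)=P/\|P\|$, and the cosine estimate completes the proof of (12).

We can now count iterations. By (10) and (12), any initial segment of iterations on which $\|x_k-x^*\|\ge\delta$ contains at most

$$(14)\qquad \frac{\log_2(W/\pi_i)}{\log_2(2-1/\ell)}$$

slow iterations.

For $0<\varepsilon<\|g_0\|$, let $k(\varepsilon)$ be the number of indices with $\|g_k\|>\varepsilon$. Step 4 makes $\|g_k\|$ nonincreasing, so these indices form an initial segment. On it $\|x_k-x^*\|\ge\varepsilon/M$, and we apply (14) to the model $i(\varepsilon/M)$ of Lemma 2. Each fast iteration multiplies $\|g_k\|$ by less than $4/\ell$. Therefore

$$k(\varepsilon)\le\frac{\log_2(W/\pi_{i(\varepsilon/M)})}{\log_2(2-1/\ell)}+\frac{\log_2(\|g_0\|/\varepsilon)}{\log_2(\ell/4)}+1.$$

By (5),

$$(15)\qquad c:=\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log_2(1/\varepsilon)}\le\frac{h_\ell}{\log_2(2-1/\ell)}+\frac1{\log_2(\ell/4)}<\infty.$$

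The iterates do not depend on the integer $\ell$ chosen in (11). Letting $\ell\to\infty$ in (15) gives $c\le h(\varphi)$.

For $c'>c$ and large $j$, we have $k(2^{-j/c'})\le j$. Hence

$$m\|x_j-x^*\|\le\|g_j\|\le2^{-j/c'}.$$

This proves assertions 1 and 2.

Under the assumption of assertion 3, Lemma 2 supplies a model fitting down to $0$ for every $\ell$ satisfying (11). By (14), only finitely many iterations are slow for each such $\ell$. Thus $\|f_k\|/\|g_k\|\to0$. For large $k$ we have $x_{k+1}=z_k$, and

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le\frac Mm\,\frac{\|f_k\|}{\|g_k\|}\to0.\qquad∎$$

**Remark 1.** If function values are available, Step 4 may compare them instead of gradient norms. The iterates then remain in the initial level set, as in [4], and the convergence rates are unchanged. Indeed, (14) does not depend on how $x_{k+1}$ is selected from $x_k$ and $z_k$. In counting fast iterations, one uses the nonincreasing quantity $(\varphi(x_k)-\varphi(x^*))^{1/2}$, which is within constant factors of $\|g_k\|$.

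**Remark 2.** The proof never uses the fact that $\nabla\varphi$ is a gradient. Theorem 1 therefore holds for every equation $F(x)=0$ in which $F$ is strongly monotone and Lipschitz on bounded sets.

**Remark 3.** Omitting models of total initial weight at most $4^{-k-1}$ changes $V_k$ by at most $2^{-k-2}$. Thus finitely many models suffice to achieve (7) at each iteration. Their number is very large, and we claim no efficiency in arithmetic or storage.

## 4. Optimality of the rate

The lower bounds use one construction. Fix $N\ge2$, $\rho\in(0,1)$ and numbers $c_1,\dots,c_N$ with $|c_s|+\rho<1$. Let $F_1,\dots,F_N:R\to R$ be continuous, strictly increasing and piecewise linear with finitely many pieces, and suppose that

$$(16)\qquad F_s(t)=t\quad(|t|\ge1),\qquad F_s(t)=t-c_s\quad(|t-c_s|\le\rho).$$

For a sequence $\sigma=(\sigma_1,\sigma_2,\dots)$ in $\{1,\dots,N\}$, put

$$t_d=\sum_{i=1}^dc_{\sigma_i}\rho^{i-1},\qquad I_d=[t_d-\rho^d,t_d+\rho^d],\qquad d\ge0.$$

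These intervals decrease to a point $t^*(\sigma)$. Define $F_\sigma(t)=t$ outside $I_0$, $F_\sigma(t^*(\sigma))=0$, and

$$F_\sigma(t)=\rho^dF_{\sigma_{d+1}}\big((t-t_d)/\rho^d\big)\qquad\text{on }I_d\setminus I_{d+1}.$$

By (16), $F_\sigma$ is continuous. Its slopes belong to a finite set of positive numbers. Hence

$$\varphi_\sigma(t,y)=\int_{-1}^tF_\sigma+\tfrac12\|y\|^2,\qquad(t,y)\in R\times R^{n-1},$$

belongs to $\mathcal F$ and has minimizer $(t^*(\sigma),0)$.

**Lemma 3.** *For every $\sigma$, $h(\varphi_\sigma)\le\log N/\log(1/\rho)$.*

PROOF. Put $\kappa=1-\rho-\max|c_s|$, $\lambda=1/\log_2(1/\rho)$ and $G^\sigma(u)=F_\sigma(t^*(\sigma)+u)$. Let $T$ be the shift of sequences. If $|u|\le\kappa\rho^d$, then $t^*(\sigma)+u\in I_d$, and so

$$G^\sigma(u)=\rho^dG^{T^d\sigma}(u/\rho^d).$$

For large $j$, write $\lambda(j+\log_2\kappa)=d_j+\theta_j$, where $d_j\ge0$ is an integer and $0\le\theta_j<1$. Then $2^{-j}=\kappa\rho^{d_j+\theta_j}$. The first component of $G_j$ is therefore $\Gamma(\theta_j,T^{d_j}\sigma)$, where

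$$\Gamma(\theta,\sigma)(u)=(\kappa\rho^\theta)^{-1}G^\sigma(\kappa\rho^\theta u),\qquad|u|\le1.$$

The other components do not depend on $j$.

If two sequences share their first $q$ symbols, their functions $F_\sigma$ differ by at most $2\rho^q$, and so do their zeros. Thus $\Gamma$ is uniformly continuous. Given $\eta$, choose $q$ so that $\lfloor q\theta_j\rfloor$ and $\sigma_{d_j+1},\dots,\sigma_{d_j+q}$ determine $G_j$ to within $\eta$.

A block of length $L$ starting at $j$ is then determined to within $\eta$ by the integers $\lfloor q(\theta_j+\lambda l)\rfloor$, $0\le l<L$, and by at most $\lambda L+q+1$ consecutive symbols. Each of these integers is a nondecreasing function of $\theta_j\in[0,1)$ with at most $q$ jumps. Lemma 1 applies with

$$Q\le(qL+1)N^{\lambda L+q+1}.$$

Letting $L\to\infty$ proves the assertion. ∎

In a randomized method, the points are measurable functions of a random seed and of the information already received.

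**Theorem 2.** *Let $n\ge1$.*

1. *Let $0<h<1$ and $\varepsilon>0$. For every deterministic or randomized method using only gradients, there is $\varphi\in\mathcal F$ with $h(\varphi)\le h$ such that the point $x_k$ returned after $k$ evaluations satisfies, almost surely,*
$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge2^{-(1+\varepsilon)/h}.$$
2. *Let $0<h<1/\log_23$. For every deterministic method using values and gradients, there are $\varphi\in\mathcal F$ with $h(\varphi)\le h$ and $C>0$ such that its $k$-th evaluation point satisfies $\|z_k-x^*\|\ge C2^{-k/h}$ for all $k$.*

PROOF. In both parts we take $\rho=N^{-1/h}<1/N$, so that $h(\varphi_\sigma)\le h$ by Lemma 3.

For assertion 1, put $\alpha=(1+\varepsilon)/\log_2N$ and choose $N$ so large that

$$\gamma:=2\left(\frac{e(1+\log_2N)}N\right)^\alpha<1.$$

This is possible because $\gamma\to2^{-\varepsilon}$ as $N\to\infty$. Partition $[-1,1)$ into the cells $C_s=[c_s-1/N,c_s+1/N)$, where $c_s=-1+(2s-1)/N$. In addition to (16), prescribe

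$$F_s(t)=\frac{t-3}4\ \text{ on }[-1,c_s-1/N],\qquad F_s(t)=\frac{t+3}4\ \text{ on }[c_s+1/N,1],$$

and interpolate linearly in the two remaining gaps. These functions are strictly increasing because $\rho<1/2$. The cells $E_d=t_{d-1}+\rho^{d-1}C_{\sigma_d}$ satisfy $I_d\subset E_d\subset I_{d-1}$.

Fix the seed of the method, and choose the symbols of $\sigma$ independently and uniformly. We record the run as a word in the letters $0,+,-$, using a counter $i$ which starts at zero. Let $t$ be the first coordinate of the next evaluation point. As long as $t\in E_{i+1}$, write $0$ and increase $i$ by one. Then write $-$ or $+$ according as $t$ lies to the left or to the right of $E_{i+1}$.

The run can be reconstructed from this word by induction. A letter $0$ identifies the next symbol of $\sigma$, since $t$ is already known. When a sign is written, $F_\sigma(t)$ is determined. If $t\notin I_i$, it depends only on $\sigma_1,\dots,\sigma_i$, and otherwise it equals $(t-t_i\pm3\rho^i)/4$. This determines the gradient and hence the next point.

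Fix $k\ge1$, put $d=\lceil\alpha k\rceil$, and treat $x_k$ as one further evaluation point. If its first coordinate lies in $E_d$, then the $d$-th zero is written after at most $k$ signs. The word ending at this zero determines $\sigma_1,\dots,\sigma_d$. The number of such words is at most

$$\sum_{l=0}^k2^l\binom{l+d-1}{d-1}\le2^k\binom{k+d}{d}\le2^k\big(e(1+\log_2N)\big)^d.$$

Each choice of the first $d$ symbols has probability $N^{-d}$. Thus the first coordinate of $x_k$ lies in $E_d$ with probability at most $\gamma^k$.

By the Borel–Cantelli lemma, almost surely it lies outside $E_d$ for all large $k$. Since $t^*(\sigma)\in I_d$, we then have

$$\|x_k-x^*\|\ge(1/N-\rho)\,\rho^{\lceil\alpha k\rceil-1}.$$

By Fubini's theorem, some fixed $\sigma$ has this property for almost every seed. As $\rho^\alpha=2^{-(1+\varepsilon)/h}$, assertion 1 follows.

For assertion 2, take $N=2$. Now $\rho<1/3$, so we can choose $c$ with

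$$\rho<c<(1-\rho)^2/(1+\rho).$$

Put $c_1=-c$ and $c_2=c$. Among the admissible functions $F_2$, the integral over $[-1,1]$ takes every value strictly between

$$-(1+c-\rho)+\rho(1-c-\rho)<0\qquad\text{and}\qquad-\rho(1+c-\rho)+(1-c-\rho)>0.$$

Choose $F_2$ with integral zero, and put $F_1(t)=-F_2(-t)$. Then $F_\sigma$ has integral zero on every $I_d$. Consequently, for $t\notin I_d$, both the value and the gradient of $\varphi_\sigma$ at $(t,y)$ depend only on $\sigma_1,\dots,\sigma_d$.

Choose the symbols successively. Put $\sigma_k=1$ if the first coordinate of $z_k$ is at least $t_{k-1}$, and $\sigma_k=2$ otherwise. That coordinate is at distance at least $(c-\rho)\rho^{k-1}$ from $I_k$. The answer at $z_k$ is thus independent of later symbols, and $\|z_k-x^*\|\ge(c-\rho)\rho^{k-1}$. Since $\rho=2^{-1/h}$, the proof is complete. ∎

Theorems 1 and 2 show that, for $0\le h<1$ and in every dimension, the best R-factor which a method using only gradients can guarantee on $\{\varphi\in\mathcal F\mid h(\varphi)\le h\}$ is exactly $2^{-1/h}$. In particular, superlinear convergence can be guaranteed on such a class if and only if $h=0$. For $h\ge1$, the bound (9) remains valid, but we do not claim that it is optimal.
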